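# Can One Hear the Norm of a Random Geometric Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected spectral moments of a random geometric graph with small radius and large mean degree are, to leading order, volumes of sets of closed walks. These volumes are defined for any norm in the connection rule. We ask whether they determine the norm up to linear isometry. In every dimension $d\ge 6$ they need not: the operator norm and the nuclear norm on real $2\times3$ matrices have the same limiting moments. In the plane, the moments determine the number of sides of the unit ball, and a generic planar norm, in the sense of Baire category, is determined among all norms in all dimensions. Our six-dimensional examples also have the same limiting mean-field epidemic curves when the infection is seeded uniformly in one connection region.

## I. Introduction

The adjacency spectrum of a network governs the early stage of an infection spreading on it. Preciado and Jadbabaie [1] studied this link for random geometric graphs (RGGs) on the torus. They wrote the leading term of each expected spectral moment as the volume of a set of closed walks, and evaluated these volumes on the line and, for short walks, in the Euclidean plane. The same volumes exist when the Euclidean ball is replaced by the unit ball $K$ of any norm. We consider the inverse problem: *do the limiting moments determine $K$ up to a linear map?*

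The Fourier description of these moments is well known [2], [3]. Burchard's characterization of equality in the Riesz rearrangement inequality [4] implies that ellipsoids are determined by the dimension and the third moment. We know of no earlier answer for other bodies in dimension at least two. Geometry can often be recovered from the whole graph [5], [6], which carries much more information. The closest negative results concern other objects. Backhausz, Kuehn and van der Niet [7] construct isospectral graphons from spherical harmonics and heat kernels. Belmans, Galkin and Mukhopadhyay [8] construct inequivalent high-dimensional lattice walks with equal return probabilities. Here the kernel must be the indicator of a convex body.

Section II defines the moments and recalls the spreading model. In Section III we prove that a Baire-generic planar body is determined by its moments. The idea is that the moments of a polygon are piecewise analytic functions of its vertices, and that their singularities encode those vertices. In Section IV we construct counterexamples in every dimension $d\ge6$, and in Section V we compare infections on the six-dimensional ones.

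## II. Random Geometric Graphs with a General Norm

### A. Spectral Moments

A *region* is an origin-symmetric convex body $K\subset\mathbb R^d$, and $|K|$ is its volume. Two regions are *equivalent* if one is a linear image of the other. Place $n$ independent uniform nodes $\mathbf x_i$ on $\mathbb T^d$, and join two distinct nodes when their difference lies in $rK+\mathbb Z^d$. Let $D=nr^d|K|$, let $\mathbf A$ be the adjacency matrix, and let $m_k=n^{-1}\operatorname{tr}\mathbf A^k$.

For a connected graph $G$, put
$$I(G,K)=\int\prod_{ab\in E(G)}1_K(z_a-z_b)\,dz,$$
with one vertex fixed at the origin. Let $k\ge2$ and $krK\subset(-1,1)^d$, so that no closed $k$-step walk winds around the torus. Sorting closed walks by their repeated vertices gives
$$\mathbb E[m_k]=\sum_\pi (n-1)\cdots(n-v+1)\,r^{d(v-1)}I(G_\pi,K).\tag{1}$$
Here $\pi$ ranges over partitions of the vertices of the $k$-cycle into independent sets, $v$ is the number of blocks, and $G_\pi$ is the simple quotient graph. Hence, as $r\to0$ and $D\to\infty$,
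$$\frac{\mathbb E[m_k]}{D^{k-1}}\longrightarrow\mu_k(K):=\frac{1_K^{*k}(0)}{|K|^{k-1}}.$$
For $K=[-1,1]$, the numerator is the volume of the polytope $H_{k-1}(1)$ of [1].

The numbers $\mu_k$ are invariant under linear maps and continuous in the Banach–Mazur distance. We call two regions *cospectral* if their $\mu_k$ agree for all $k\ge2$. A region is *audible* if every region cospectral with it, in any dimension, is equivalent to it.

Let $f_K(\xi)=\int_Ke^{-i\xi\cdot x}dx$. Rescale $K$ to unit volume, and let $\nu_K$ be the image of $(2\pi)^{-d}d\xi$ under $f_K$.

**Lemma 1.** *Cospectral regions have the same dimension and the same measure $\nu_K$. For $s>0$, as $r\to0$ and $D\to\infty$, the expected number of eigenvalues of $\mathbf A$ above $sD$, multiplied by $D/n$, tends to $\nu_K((s,\infty))$.*

*Proof.* The local central limit theorem gives $\mu_k\sim c_Kk^{-d/2}$ with $c_K>0$, which determines $d$. The measure $\nu_K$ has no atoms, since $f_K$ is analytic and nonconstant. By Fourier inversion, $s^2\nu_K(ds)$ is a probability measure on $[-1,1]$ with moments $\mu_{k+2}$, and these determine it. They are also the limits of the moments of $\frac Dn\mathbb E\sum_i(\lambda_i/D)^2\delta_{\lambda_i/D}$, where the $\lambda_i$ are the eigenvalues. The last assertion follows by weak convergence. ∎

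### B. Virus Spreading

The mean-field model used in [1], with infection rate $\beta$ and recovery rate $\delta$, is
$$p_i[t+1]=1-\prod_{j\sim i}(1-\beta p_j[t])+(1-\delta)p_i[t].\tag{2}$$
Its linearization at zero is $(1-\delta)I+\beta\mathbf A$. We call an eigenvalue of $\mathbf A$ above $\delta/\beta$ a *growing mode*.

## III. Spectral Moments of Two-Dimensional RGGs

Let $\mathcal P_M$ be the space of symmetric convex $2M$-gons with cyclically labelled edges, modulo linear maps. A set is *residual* if its complement is *meagre*, that is, a countable union of nowhere dense sets.

**Theorem 1.**

1. *A region cospectral with a $2M$-gon is a $2M$-gon.*
2. *For each $M\ge2$, the audible polygons are residual in $\mathcal P_M$.*
3. *The audible regions form a dense $G_\delta$ subset of the Banach–Mazur compactum of planar regions.*

### A. Counting the Sides

Part 1 follows from Lemma 1 and the next lemma. The relation between Fourier decay, chords and polygonal shape is studied in [9]–[11]. We give a proof because we need an exact constant and cannot assume any boundary regularity.

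**Lemma 2.** *For a planar region $K$, the limit of $(p-1)^2\int|f_K|^p$ as $p\downarrow1$ is $32M/\pi^2$ if $K$ is a $2M$-gon, and $+\infty$ if $K$ is not a polygon.*

*Proof.* Write $f=f_K$ and $\operatorname{sinc}a=(\sin a)/a$.

*Polygons.* Let the edges be $\pm(c_l+[-\frac12,\frac12]e_l)$, $1\le l\le M$, with $e_l$ oriented counterclockwise. For any vector $z$, the divergence theorem gives
$$(\xi\cdot z)f(\xi)=2\sum_l\det(z,e_l)\sin(\xi\cdot c_l)\operatorname{sinc}(\xi\cdot e_l/2).$$
For edge $i$, put $a=\xi\cdot c_i$ and $b=\xi\cdot e_i/2$. For small $\eta$, the $M$ double sectors $|b|\le\eta|a|$ meet only at the origin. Outside them, $f=O((1+|\xi|)^{-2})$. In the $i$th sector, taking $z=c_i$ gives
$$f=2\det(c_i,e_i)\operatorname{sinc}a\,\operatorname{sinc}b+O((1+|\xi|)^{-2}).$$
The $p$th powers of the errors have integral $O(1/(p-1))$. So does $|\operatorname{sinc}a\operatorname{sinc}b|^p$ over $\eta|a|\le|b|\le|a|$. Also $\int_{\mathbb R}|\operatorname{sinc}|^p\sim4/(\pi(p-1))$ and $da\,db=\frac12\det(c_i,e_i)\,d\xi$. Each sector therefore contributes $(32+o(1))/(\pi^2(p-1)^2)$.

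*Other regions.* Let $u_\theta$ be the unit vector at angle $\theta$. Let $\ell_\theta(y)$ be the length of the chord perpendicular to $u_\theta$ at depth $y$ below the supporting line. We claim that, for $1<p\le3/2$ and all but countably many $\theta$,
$$\int_0^\infty\ell_\theta(y)^py^{p-3}dy\le C\int_0^\infty|f(\tau u_\theta)|^p\,\tau\,d\tau,\tag{3}$$
with $C$ absolute.

Outside countably many directions, $\ell_\theta$ is continuous and vanishes for $y\le0$. Its Fourier transform has modulus $|f(\tau u_\theta)|$, which is integrable by Hölder's inequality if the right side of (3) is finite. For $y>0$, Fourier inversion then gives
$$\ell_\theta(y)=\ell_\theta(y)-2\ell_\theta(0)+\ell_\theta(-y)\le\frac1\pi\int_0^\infty|f(\tau u_\theta)|\min(4,\tau^2y^2)\,d\tau .$$
Multiply by $y^{1-2/p}$ and apply Young's inequality on the multiplicative group. The kernel $u^{1-2/p}\min(4,u^2)$ has uniformly bounded integral against $du/u$, so (3) follows.

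Let $S(\Gamma)$ be the length of the part of $\partial K$ with an outer normal in the set of directions $\Gamma$. Fix a nondegenerate closed arc $\Gamma$ with $S(\Gamma)>0$. Let $y$ be small, let $y^{0.9}\le\lambda\le y^{0.6}$, and put $\alpha=y/\lambda$. By pigeonholing, some subarc $\Gamma'$ of length $\alpha$ has $S(\Gamma')\ge c_\Gamma\alpha\ge\lambda$.

For $\theta\in\Gamma'$, choose a boundary arc of length $\lambda$ that has normals in $\Gamma'$ and touches the supporting line in direction $u_\theta$. It stays within depth $\alpha\lambda=y$, and its projection on $u_\theta^\perp$ has length at least $\lambda/2$. Projecting it towards the origin onto the chord at depth $y$ moves each point by $O_K(y)$. Thus $\ell_\theta(y)\ge\lambda/4\ge y$ on a subset of $\Gamma$ of measure at least $y/\lambda$. Integrating over $\lambda$ gives, for small $y$,
$$\int_\Gamma\ell_\theta(y)^p\,d\theta\ge\tfrac3{40}\,y^p\log(1/y).$$

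Now $\int_0^{y_0}y^{2p-3}\log(1/y)\,dy\sim(2p-2)^{-2}$ for every $y_0>0$. By (3), the sector over $\Gamma$ contributes at least an absolute positive constant to $\liminf(p-1)^2\int|f|^p$. If $K$ is not a polygon, $S$ has infinite support, so there are arbitrarily many disjoint such arcs. ∎

### B. Singularities of the Moments

Let $M\ge3$. In the basis $(e_i,c_i)$, a polygon $P\in\mathcal P_M$ has the horizontal edges $[-\frac12,\frac12]\times\{\pm1\}$. Its other vertices are $\pm v_a$, where the points $v_a=(x_a,y_a)$ lie on the right side and
$$-1<y_1<\dots<y_{M-2}<1.$$
The vectors $x^i=(x_a)$ and $y^i=(y_a)$ form an analytic chart on $\mathcal P_M$, which has dimension $2M-4$. In this chart, let $A=A_i$ be the area of $P$, and let $\kappa_a>0$ be the drop in the boundary slope $dx/dy$ at $v_a$. We omit the index $i$ when it is fixed.

We will use the following fact:
$$\text{for } l\ne i,\ \text{the pair }(y^i,y^l)\text{ is also an analytic chart.}\tag{4}$$
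Indeed, the increments of $-1,y^i_1,\dots,y^i_{M-2},1$ are proportional to the numbers $|\det(e_i,e_j)|$, $j\ne i$. So $y^i$ and $y^l$ encode exactly the coordinates of the remaining $e_j$ in the basis $(e_i,e_l)$.

A *wall of type $i$* is a nonempty set $\{w=0\}\subset\mathcal P_M$, where
$$w=t_0+t\cdot y^i$$
and $(t_0,t)\in\mathbb Z\times\mathbb Z^{M-2}$ is primitive. By (4), distinct walls can only meet transversally. Hence the *simple* points, those lying on exactly one wall, are residual in each wall.

We cut the polygon into signed cones, in the manner of Lawrence [12]. Write $P=\{|y|\le1,\ x_-(y)\le x\le x_+(y)\}$, and prolong the last linear pieces of $x_\pm$ above $y=1$. By telescoping, $1_P$ is almost everywhere the sum of the following *pieces*.

- The *bottom piece*, based at $(0,-1)$, is the indicator of the set above the bottom edge and between the lines through its two neighbours.
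- The *vertex piece* based at $v_a$ or $-v_a$ is minus the indicator of the upward cone bounded by the lines through the two edges at that vertex.
- The *top piece*, based at $(0,1)$, is $-1_{y\ge1}(1_{x\ge x_-(y)}-1_{x\ge x_+(y)})$.

**Lemma 3.** *For each $k$ there are finitely many walls such that, on each component of their complement, $\mu_k$ agrees with one of finitely many functions analytic on all of $\mathcal P_M$.*

*Proof.* Each piece is a difference of two wedges. By a wedge we mean the translate to a vertex of $1\{y\ge0,\ x\ge\alpha y\}$, where $(\alpha,1)$ is an edge direction. Consider $k$ wedges with slopes $\alpha_1,\dots,\alpha_k$ and apexes summing to $-(x,y)$. Their convolution at the origin vanishes for $y\le0$. For $y>0$ it equals
$$\int_{\substack{s_j\ge0\\ \sum s_j=y}}\frac{(x-\sum\alpha_js_j)_+^{k-1}}{(k-1)!}\,ds=(-1)^{k-1}[\alpha_1,\dots,\alpha_k]\frac{(x-\alpha y)_+^{2k-2}}{(2k-2)!}.\tag{5}$$
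This is the Hermite–Genocchi formula, and the bracket is the divided difference in $\alpha$.

Different edge directions have different slopes throughout $\mathcal P_M$. So (5) is given by one analytic function once the signs of $y$ and of the $x-\alpha_jy$ are fixed. Up to a nonvanishing factor, each of these quantities is the height of a sum of vertices in one of the charts. It therefore vanishes identically, nowhere, or exactly on a wall. The wall has type $i$ for $y$, and a different type for $x-\alpha_jy$. ∎

The next lemma is a wall-crossing formula of the kind known for Duistermaat–Heckman measures [13]. Let $B_j$ be the density of a sum of $j$ independent uniform variables on $[-\frac12,\frac12]$.

**Lemma 4.** *Let $P_0$ be a simple point of the wall $w=t_0+t\cdot y=0$. Put $q=\|t\|_1$ and $X=t\cdot x(P_0)$.*

*(a) If $q+t_0$ is even and $k$ is odd, then $\mu_k$ is analytic near $P_0$.*

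*(b) Let $k=q+j$, where $j\equiv t_0\pmod2$ and $j\ge|t_0|+2|X|+2$. Put $N=k+q-1$. The analytic functions representing $\mu_k$ on the two sides of the wall near $P_0$ differ by $w^Ng$, where $g$ is analytic and*
$$|g(P_0)|=\frac{2\,k!}{N!\,j!}\,A^{1-k}\binom j{(j+t_0)/2}B_j(X)\prod_a\frac{\kappa_a^{|t_a|}}{|t_a|!}>0.\tag{6}$$

*Proof.* Expand $1_P^{*k}(0)$ into words of $k$ pieces. Let $Y$ be the sum of the heights of the base points of a word. The word contributes only when $Y<0$. If $Y(P_0)\ne0$, its contribution is analytic near $P_0$ by (5), because $P_0$ lies on no wall of another type. Otherwise simplicity forces $Y=hw$ for an integer $h$, and we may assume $h\ne0$. Such a word contains at least $|h|q$ vertex pieces, and $k\equiv h(q+t_0)\pmod 2$. This proves (a).

At a small height $s$ above its base point, the slice of a piece is a signed mass times the uniform density on an interval. For the bottom and top pieces, the masses are $1+O(s)$ and $-1+O(s)$, and the endpoints are $\pm\frac12+O(s)$. For the piece at $\pm v_a$, the mass is $-\kappa_as$, and the interval has length $\kappa_as$ and lies within $O(s)$ of $\pm x_a$. A word with $Y<0$ thus contributes
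$$\int_{\substack{s_l\ge0\\ \sum s_l=|Y|}}(\text{product of the masses})\,\rho_s(0)\,ds_1\cdots ds_{k-1},$$
where $\rho_s$ is the convolution of the $k$ uniform densities.

If the word has $q'<k$ vertex pieces, then $\rho_s=O(1)$ and the contribution is $O(|w|^{k+q'-1})$. If it has $k$ vertex pieces, then $\rho_s=O(1/|w|)$ and the contribution is $O(|w|^{2k-2})$. Since $N\le2k-3$, only words with $h=\pm1$ and exactly $q$ vertex pieces contribute at order $|w|^N$.

For $h=1$, these words contain $|t_a|$ pieces at $\operatorname{sgn}(t_a)v_a$ for each $a$, together with $(j+t_0)/2$ top pieces and $(j-t_0)/2$ bottom pieces. Their number is
$$\frac{k!}{j!\prod_a|t_a|!}\binom j{(j+t_0)/2}.$$
Since $j\ge2$, we have $\rho_s(0)\to B_j(X)$ uniformly as $P\to P_0$. So each of them contributes, on the side $w<0$,
$$(-1)^{q+(j+t_0)/2}\Big(B_j(X)\prod_a\kappa_a^{|t_a|}+o(1)\Big)\frac{|w|^N}{N!}.$$

The words with $h=-1$ contribute on the side $w>0$. Their coefficient is the same apart from a factor $(-1)^{t_0}=(-1)^j$. As $N=j+2q-1$, the two coefficients add when we take the difference of the analytic continuations. An analytic function that is $O(|w|^N)$ on one side of the wall is divisible by $w^N$. Dividing by $A^{k-1}$ gives (6). ∎

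### C. Recovering the Vertices

**Proposition 1.** *Let $\psi$ be an analytic diffeomorphism between open subsets $U,U'$ of $\mathcal P_M$, with $\mu_k\circ\psi=\mu_k$ for all $k$. Then $\psi(P)$ is equivalent to $P$ for every $P\in U$.*

*Proof.* Let $W$ be a wall of type $i$. By Lemmas 3 and 4(b), $\psi$ sends each simple point of $W\cap U$ to a point on some wall. By Baire's theorem, every nonempty open subset of $W\cap U$ contains a smaller one that is mapped onto an open subset of a single wall $W'$. That smaller set contains a point $P_0$ for which both $P_0$ and $\psi(P_0)$ are simple.

Use primes for the data of $W'$ at $\psi(P_0)$, and write $\psi^*dw'=\lambda\,dw$ at $P_0$. The two parts of Lemma 4 show that $q+t_0$ and $q'+t_0'$ have the same parity. So part (b) applies at both points for all large $k$ of that parity. Comparing orders of vanishing gives $q=q'$. Comparing the coefficients (6) gives
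$$\frac{\binom j{(j+t_0)/2}B_j(X)}{\binom j{(j+t_0')/2}B_j(X')}=c\left(\frac{|\lambda|A}{A'}\right)^{j}\tag{7}$$
for all large $j\equiv t_0\pmod 2$, with $c$ independent of $j$.

Apply Laplace's method to the Fourier integrals of $\cos^j\zeta$ and $\operatorname{sinc}^j(\zeta/2)$. For a symmetric step with variance $\sigma^2$ and excess kurtosis $\gamma$, the logarithm of the density or mass at a fixed admissible point $z$ is
$$c_j-\frac{z^2}{2\sigma^2j}\Big(1+\frac{\gamma}{2j}\Big)+O(j^{-3}),$$
with $c_j$ independent of $z$. Here $(\sigma^2,\gamma)$ equals $(1,-2)$ and $(\frac1{12},-\frac65)$, respectively. The logarithm of the numerator in (7) is therefore
$$c_j'-\frac{t_0^2+12X^2}{2j}+\frac{5t_0^2+36X^2}{10j^2}+O(j^{-3}).$$

The left side of (7) tends to 1, so $|\lambda|=A'/A$ and $c=1$. The terms of orders $j^{-1}$ and $j^{-2}$ then give $|t_0|=|t_0'|$ and $|X|=|X'|$.

Define the covector $\omega_i(t)=A_i^{-1}\,t\cdot dy^i$, and recall that $t_0=-t\cdot y^i$ on $W$. After changing the sign of $t'$ if necessary, we have found $l$ and $t'$ such that, at $P=P_0$ and $Q=\psi(P)$,
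$$\begin{gathered}\omega_i(t)=\psi^*\omega_l(t'),\qquad \|t\|_1=\|t'\|_1,\\ |t\cdot x^i(P)|=|t'\cdot x^l(Q)|,\qquad |t\cdot y^i(P)|=|t'\cdot y^l(Q)|.\end{gathered}\tag{8}$$

The set of pairs $(P,t)\in U\times\mathbb R^{M-2}$ for which (8) has a solution $(l,t')$ is closed and invariant under scaling of $t$. It is also dense, because for rational $t\ne0$ the walls on which $t\cdot y^i$ is a rational constant are dense. Hence (8) is solvable for every $(P,t)$.

Fix $P$ and $i$. By (4), the maps $\psi^*\omega_l$ are injective and their images meet pairwise only in zero. The image of $\omega_i$ lies in their finite union, so it lies in one of them. Thus $l$ can be taken independent of $t$, and $t'$ is a linear function of $t$. This linear map preserves the $\ell_1$ norm, so it is a signed permutation.

Two linear forms with equal absolute values agree up to sign. So the last two identities in (8) show that the vertex sets $\{\pm v_a\}$ of $P$ in chart $i$ and of $Q$ in chart $l$ coincide, up to reflections in the coordinate axes. The four remaining vertices are $(\pm\frac12,\pm1)$ in both polygons. ∎

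### D. Proof of Theorem 1

Part 1 has been proved, and it implies part 2 for $M=2$. Let $M\ge3$.

We first show that every nonempty open set contains an open set $U_0$ on which $2M-4$ of the moments form an analytic chart. Choose as many moments as possible that are analytic, with independent differentials, near some point of the given set. If there are fewer than $2M-4$, complete them to analytic coordinates on a box. Let $V$ be a coordinate vector field that annihilates the chosen moments.

By maximality, for each $k$ we have $V\mu_k=0$ off finitely many walls. Almost every flow line meets these walls in a discrete set, so by continuity $\mu_k$ is constant on all flow lines. Proposition 1, applied to the flow of $V$, now gives a segment of mutually equivalent polygons. This is impossible, since a polygon has only finitely many labellings.

Let $\Phi:\mathcal P_M\to\mathbb R^{2M-4}$ consist of the moments forming a chart on $U_0$. Let $\Sigma$ be the union of their walls from Lemma 3 and the critical points of $\Phi$ off those walls. The set $\Phi(\Sigma)$ is $\sigma$-compact. It has measure zero by Lemma 3 and Sard's theorem, so it is meagre.

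Cover $\mathcal P_M\setminus\Sigma$ by countably many open sets $U_j$, $j\ge1$, on which $\Phi$ is an analytic diffeomorphism. Put $\psi_j=(\Phi|_{U_j})^{-1}\circ\Phi$, defined on an open subset of $U_0$. The set
$$Z_j=\{P:\mu_k(\psi_j(P))=\mu_k(P)\text{ for all }k\}$$
is closed in the domain of $\psi_j$. Remove from $U_0$ the meagre set consisting of $U_0\cap\Phi^{-1}(\Phi(\Sigma))$ and all the sets $Z_j\setminus\operatorname{int}Z_j$.

Let $P$ be a remaining point, and let $Q$ be cospectral with it. By part 1, $Q$ is a $2M$-gon. Since $\Phi(Q)=\Phi(P)$, we have $Q\notin\Sigma$. So $Q=\psi_j(P)$ for some $j$, and $P\in\operatorname{int}Z_j$. By Proposition 1, $Q$ is equivalent to $P$. Countably many sets $U_0$ have dense union, which proves part 2.

For part 3, consider the planar regions that have a cospectral partner at logarithmic Banach–Mazur distance at least $1/j$. They form a closed set, by compactness and the continuity of the moments. The audible regions are the complement of the union of these sets, so they form a $G_\delta$. They are dense by part 2, because polygons are dense. ∎

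## IV. Spectral Moments in Dimension Six and Higher

Identify $\mathbb R^6$ with the real $2\times3$ matrices $Z$, with singular values $\sigma_1\ge\sigma_2\ge0$. Let $C$ be a planar region with the symmetries of the square $[-1,1]^2$, and let $C'$ be its rotation by $\pi/4$. By von Neumann's theorem on unitarily invariant norms,
$$K_C=\{Z:(\sigma_1,\sigma_2)\in C\}$$
is a region. For $C=[-1,1]^2$ we obtain the operator-norm and nuclear-norm balls
$$K_C=\{\sigma_1\le1\},\qquad K_{C'}=\{\sigma_1+\sigma_2\le\sqrt2\}.\tag{9}$$

**Theorem 2.**

1. *The regions $K_C$ and $K_{C'}$ have the same volume and are cospectral. They are equivalent only if $C=C'$.*
2. *For every $d\ge6$, the products of the two regions (9) with $[-1,1]^{d-6}$ are cospectral and inequivalent.*
3. *For all these pairs, with the same $n$ and with $r$ small enough for (1), the values of $\mathbb E[m_k]$ are exactly equal for $k\le7$. For each larger $k$ they differ by $O(D^{k-5})$ when $D\ge1$.*

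Taking $C$ with radial function $1+\varepsilon\cos4\theta$ gives inaudible real-analytic norms arbitrarily close to the Euclidean one.

The proof uses a symmetry that no linear map induces. Write $(\sigma_1,\sigma_2)=\rho(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/4$, and put
$$R=|Z|^2=\rho^2,\qquad F=R^2-8\det(ZZ^{\mathsf T})=\rho^4\cos4\theta.$$
The polynomial $F$ is Cartan's isoparametric quartic [14]. Functions invariant under $O(2)\times O(3)$ are functions of $R$ and $F$, where $|F|\le R^2$. For such functions define
$$(Ju)(R,F)=u(R,-F).$$
This replaces $\theta$ by $\pi/4-\theta$, so $J1_{K_C}=1_{K_{C'}}$.

The next lemma can also be deduced from the known identification of the Fourier transform of invariant functions with a Dunkl transform [15]. We prove it directly.

**Lemma 5.** *On bounded, compactly supported invariant functions, $J$ preserves integrals, products and convolutions.*

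*Proof.* Products are clearly preserved. In singular-value coordinates, Lebesgue measure has density proportional to $\sigma_1\sigma_2(\sigma_1^2-\sigma_2^2)=\frac14\rho^4\sin4\theta$. So $J$ preserves integrals and is an isometry of the invariant subspace of $L^2$.

Let $z_1,z_2$ be the rows of $Z$, and let $E=\det(ZZ^{\mathsf T})=|z_1|^2|z_2|^2-(z_1\cdot z_2)^2$. Differentiation gives $\Delta E=4R$ and $|\nabla E|^2=4RE$. Hence $\Delta F=0$ and $|\nabla F|^2=16R^3$, and
$$\Delta u=4Ru_{RR}+16Fu_{RF}+16R^3u_{FF}+12u_R.\tag{10}$$
This operator commutes with $J$.

For a polynomial $P$ in $R$ and $F$, the Fourier transform of $Pe^{-R/2}$ is
$$(2\pi)^3e^{-|\xi|^2/2}\,(e^{\Delta/2}P)(-i\xi).$$
The substitution $Z=-i\xi$ sends $(R,F)$ to $(-R,F)$, so it also commutes with $J$. The functions $Pe^{-R/2}$ are dense in the invariant subspace of $L^2$, as one sees by averaging Hermite functions over the group. Thus $J$ commutes with the Fourier transform. Since it preserves products, it preserves convolutions. ∎

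*Proof of Theorem 2.* Lemma 5 gives $|K_C|=|K_{C'}|$. More generally, it gives
$$I(G,K_C)=I(G,K_{C'})\tag{11}$$
for every connected graph $G$ with no $K_4$ minor. To see this, label each edge with the indicator function. Such a graph, if it has an edge, has a vertex of degree one or two. Integrate out that vertex, which produces an integral or a convolution of labels, and multiply the labels of any parallel edges that result. The new graph again has no $K_4$ minor, and each step commutes with $J$.

The quantity $I(G,\cdot)$ is multiplicative under Cartesian products, so (11) also holds for the pairs in part 2. Taking $G$ to be a cycle proves cospectrality.

If a graph $G_\pi$ in (1) has a $K_4$ minor, it has at least four vertices of degree at least three. The walk visits each of these at least twice, so $k\ge8$ and $v\le k-4$. This proves part 3.

For inequivalence, consider the following subsets of the unit sphere $S^5$:
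$$S_+=\{F=1\}\cong(S^1\times S^2)/\pm1,\qquad S_-=\{F=-1\}\cong SO(3).$$
They consist of the matrices of rank one and of those with $\sigma_1=\sigma_2$, respectively. The first has infinite fundamental group and the second has finite fundamental group, so they are not homeomorphic. The extreme points of the two regions (9) are $\sqrt2S_-$ and $\sqrt2S_+$. The extreme points of their products with a cube are disjoint copies of these sets. This proves part 2.

Finally, suppose $TK_C=K_{C'}$ for a linear map $T$. The group $O(2)\times O(3)$ acts irreducibly, so both regions have scalar covariance matrices. Their volumes are equal, so $T$ is orthogonal. Their radial functions on $S^5$ are $\phi(F)$ and $\phi(-F)$ for some continuous $\phi$, and $\phi(-F\circ T)=\phi(F)$.

On $S^5$ the variable $F$ is uniform on $[-1,1]$. By (10), the spherical Laplacian acts on functions of $F$ as $16(1-F^2)\partial_F^2-32F\partial_F$. So the Legendre polynomial $L_j(F)$ is a spherical harmonic of degree $4j$.

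If $C\ne C'$, then $\phi$ is not even and has a nonzero Legendre coefficient of some odd order $j$. Projecting onto harmonics of degree $4j$ gives $L_j(F\circ T)=-L_j(F)$. On $[-1,1]$, the polynomial $L_j$ equals $1$ only at $1$ and equals $-1$ only at $-1$. Hence $TS_+=S_-$, which is impossible. ∎

## V. Virus Spreading on Cospectral Networks

The map $J$ preserves products as well as convolutions, so the agreement extends to the nonlinear model (2).

**Theorem 3.** *Let $K$ be either $K_C$ or $K_{C'}$. Let $r\to0$ and $D\to\infty$, and take $\beta=b/D$, with $b>0$ and $\delta\in(0,1]$ fixed.*

1. *The expected number of growing modes, multiplied by $D/n$, has the same limit for both choices of $K$.*
2. *Fix $\varepsilon\in(0,1]$. Let $p_i[0]=\varepsilon$ for the nodes in $rK$, and $p_i[0]=0$ for all others. For each fixed $t$, the total infection $D^{-1}\sum_ip_i[t]$ converges in probability to the same constant for both choices of $K$.*

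*Proof.* Part 1 is Lemma 1 with $s=\delta/b$. For part 2, define $u_0=\varepsilon1_K$ and
$$u_{t+1}=1-\exp\big(-b|K|^{-1}\,1_K*u_t\big)+(1-\delta)u_t.$$
Each $u_t$ is bounded, Riemann integrable and supported in $(t+1)K$. Likewise $p_i[t]$ vanishes for nodes outside $(t+1)rK$.

Put $z_i=\mathbf x_i/r$, representing the nodes in $[-\frac12,\frac12)^6$. Partition a bounded set into small cubes and apply the law of large numbers to the number of points $z_i$ in each cube. The cubes meeting the boundary of a translate of $K$ have uniformly small total volume. Hence
$$\sup_z\Big|D^{-1}\sum_j1_K(z-z_j)u_t(z_j)-|K|^{-1}(1_K*u_t)(z)\Big|\to0$$
in probability. Since $\beta\to0$, induction in (2) gives $\max_i|p_i[t]-u_t(z_i)|\to0$ in probability. Therefore $D^{-1}\sum_ip_i[t]\to|K|^{-1}\int u_t$.

The map $J$ commutes with pointwise functions. By Lemma 5, it carries the sequence $u_t$ for $K_C$ to the sequence for $K_{C'}$ and preserves its integrals. ∎

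## VI. Conclusions

The closed-walk volumes introduced in [1] determine a Baire-generic planar norm. In every dimension from six on they fail to determine some norms, and in dimension six the limiting mean-field epidemic curves of Theorem 3 fail as well. We do not know whether every planar norm is audible, whether counterexamples exist in dimensions three to five, or whether generic norms are audible above dimension two. Our results concern fixed moments and fixed times. They do not compare the extreme eigenvalues of the two networks when the degree is logarithmic.

## References

[1] V. M. Preciado and A. Jadbabaie, "Spectral analysis of virus spreading in random geometric networks," arXiv:1002.0170.

[2] M. Mézard, G. Parisi and A. Zee, "Spectra of Euclidean random matrices," *Nucl. Phys. B* 559, 1999.

[3] C. Bordenave, "Eigenvalues of Euclidean random matrices," *Random Structures Algorithms* 33, 2008.

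[4] A. Burchard, "Cases of equality in the Riesz rearrangement inequality," *Ann. of Math.* 143, 1996.

[5] P. Balister, B. Bollobás, K. Gunderson, I. Leader and M. Walters, "Random geometric graphs and isometries of normed spaces," arXiv:1504.05324.

[6] H. Huang, P. Jiradilok and E. Mossel, "Reconstructing the geometry of random geometric graphs," arXiv:2402.09591.

[7] Á. Backhausz, C. Kuehn and S. B. van der Niet, "Graphons, geometry, and dynamics: forward and inverse perspectives," arXiv:2605.02514.

[8] P. Belmans, S. Galkin and S. Mukhopadhyay, "Can one hear the shape of a lattice random walk?" arXiv:2610.08348.

[9] L. Brandolini, L. Colzani and G. Travaglini, "Average decay of Fourier transforms and integer points in polyhedra," *Ark. Mat.* 35, 1997.

[10] L. Brandolini, M. Rigoli and G. Travaglini, "Average decay of Fourier transforms and geometry of convex sets," *Rev. Mat. Iberoam.* 14, 1998.

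[11] L. Brandolini, A. Iosevich and G. Travaglini, "Planar convex bodies, Fourier transform, lattice points, and irregularities of distribution," *Trans. Amer. Math. Soc.* 355, 2003.

[12] J. Lawrence, "Polytope volume computation," *Math. Comp.* 57, 1991.

[13] V. Guillemin, E. Lerman and S. Sternberg, "On the Kostant multiplicity formula," *J. Geom. Phys.* 5, 1988.

[14] É. Cartan, "Sur des familles d'hypersurfaces isoparamétriques des espaces sphériques à 5 et à 9 dimensions," *Rev. Univ. Tucumán Ser. A* 1, 1940.

[15] M. de Jeu, "Paley–Wiener theorems for the Dunkl transform," *Trans. Amer. Math. Soc.* 358, 2006.
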